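# From a Feasible Point to a Corner Point in Polylogarithmic Depth: Crossover for Network and Totally Unimodular Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crossover turns a feasible solution of a linear program into a basic feasible solution. Standard methods do this with a linear number of consecutive pivots. We show that polylogarithmically many parallel steps suffice for every linear program with a totally unimodular constraint matrix. Our randomized method returns an exact vertex whose objective value is no worse than that of the input, and it turns an optimal primal-dual pair into an optimal basis. The number of steps does not depend on the right-hand side, the costs or the starting point. Crossover for this class is therefore in RNC, although solving the same programs is P-complete. We obtain polylogarithmic depth also for networks with arbitrary real gains, with work nearly linear in the input size for square optimal transport problems. Adding $q$ side constraints multiplies the depth by $O(q+1)$. The main structural result is that a totally unimodular null space of dimension $d$ contains $d/\mathrm{polylog}(n)$ circuits that use each variable at most twice, and that they can be found in parallel.

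**Key words:** linear programming; crossover; parallel algorithm; total unimodularity; network flow problem; optimal transport

## 1. Introduction

Interior-point and first-order methods for a linear program (LP) usually stop at a point that is not a vertex. Many applications need a *basic feasible solution* (BFS), because it is sparse, it warm starts the simplex method, and it is integral for many combinatorial problems. The procedure that produces one is called *crossover*. As starting methods move to parallel hardware, it matters whether crossover can follow them.

### 1.1. Challenges for Parallel Crossover

**Crossover by pivoting.** Megiddo (1991) showed that an optimal primal-dual pair yields an optimal basis after at most $n$ pivots, where $n$ is the number of variables. Bixby and Saltzman (1994) and Andersen and Ye (1996) developed practical versions. Beling and Megiddo (1998) and van den Brand (2021) reduced the arithmetic cost by fast matrix multiplication. The same task is a subroutine of strongly polynomial interior-point methods (Dadush et al. 2026). In these procedures each ratio test waits for the previous one.

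**Crossover after modern starting methods.** Ge et al. (2025) identified crossover as a bottleneck and asked how problem structure can be used to remove it. For networks they proposed spanning-tree and column-generation methods, which perform well but have no running-time guarantee. For general LPs they obtained a BFS at least as good as a central point by solving a perturbed LP. Liu and Lu (2024) replaced pivot directions by directions from a first-order method, while keeping Megiddo's sequence of pushes.

**Parallel methods for flows.** Dynamic trees (Sleator and Tarjan 1983) cancel cycles in nearly linear time, but sequentially. Cohen (1995) rounded flows in parallel, one bit at a time. The result is integral but need not be basic. Karczmarz and Pilarski (2026) obtained basic flows for real data through exact minimum cost flow computations.

The difficulty is exactness. A variable that is very small still has to be made zero, and making many such variables zero together can drive others negative. Rounding to a fixed precision does not resolve this, since the nonzero entries of a BFS can be arbitrarily small.

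### 1.2. Network and Totally Unimodular Programs

A matrix is *totally unimodular* (TU) if all its square submatrices have determinant $0$ or $\pm1$. TU programs include minimum cost flow, optimal transport, interval scheduling and their duals. A second extension of network flows allows any real matrix with at most two nonzeros per column. These are the networks with gains, and their duals have two variables per inequality.

Both classes contain maximum flow with binary capacities, which is P-complete (Goldschlager et al. 1982). Neither the starting method nor the reoptimization phase can therefore be expected to run in polylogarithmic depth in the worst case. We show that the passage to a vertex can.

### 1.3. Our Contributions

We consider the pair

$$\min\ c^\top x\ \ \text{s.t. } Ax=b,\ x\ge0,\qquad\qquad \max\ b^\top y\ \ \text{s.t. } A^\top y+s=c,\ s\ge0, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ has rank $m$, $n\ge 2$, and an optimal solution exists. By *crossover* we mean the following three tasks.

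- *Primal push.* Given a feasible $x$, find a BFS $\hat x$ with $\operatorname{supp}(\hat x)\subseteq\operatorname{supp}(x)$ and $c^\top\hat x\le c^\top x$.
- *Dual push.* Given a feasible $(y,s)$, find a dual BFS $(\hat y,\hat s)$ with $\operatorname{supp}(\hat s)\subseteq\operatorname{supp}(s)$ and $b^\top\hat y\ge b^\top y$.
- *Basis recovery.* Given optimal $x$ and $(y,s)$, find an optimal basis.

The vectors $b$ and $c$ and the starting points are arbitrary real vectors. We assume no centrality or nondegeneracy, and we do not perturb the problem. Our results are as follows.

- If $A$ has at most two nonzeros per column, crossover takes polylogarithmic depth and $\tilde O(n+m^2)$ work (Theorem 1). For optimal transport with comparable numbers of suppliers and consumers, this work is nearly linear in the size of the cost matrix.
- If $A$ is TU, crossover takes polylogarithmic depth and polynomial work (Theorem 2). This is our main result.
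- If $A$ differs from a matrix of either kind by a matrix of rank $q$, the depth is $(q+1)\log^{O(1)}n$ (Theorem 3).

We know of no earlier polylogarithmic bound for these tasks that is independent of the data. We do not obtain such a bound for arbitrary $A$. The results are theoretical: the polynomial in Theorem 2 has a large degree, and we report no experiments.

### 1.4. Outline

Section 2 collects the background. Section 3 shows how to move along many overlapping directions at once and applies this to networks. Section 4 constructs the directions for TU matrices and treats side constraints.

### 1.5. Notation

We write $[n]=\{1,\dots,n\}$ and $a^-=\max\{-a,0\}$, and $A_j$ denotes column $j$ of $A$. Algorithms run on a parallel random access machine with arithmetic, comparisons and random bits. *Depth* is parallel time and *work* is the total number of operations. The notation $\tilde O$ hides powers of $\log n$. "With high probability" means with probability $1-n^{-a}$ for any chosen constant $a$. The final outputs of our methods are always correct, and the resource bounds hold with high probability.

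## 2. Preliminaries

**A common form for the two pushes.** Let $W\subseteq\mathbb R^n$ be a subspace and let $x\ge0$. Define

$$W(x)=\{w\in W:\operatorname{supp}(w)\subseteq\operatorname{supp}(x)\},\qquad d(x)=\dim W(x).$$

The point $x$ is a vertex of $(x+W)\cap\mathbb R^n_+$ exactly when $d(x)=0$.

For the primal push, $W=\operatorname{Null}(A)$. For the dual push, $W=\operatorname{Im}(A^\top)$ and the point is $s$. If $A\tilde x=b$, then $b^\top y=\tilde x^\top(c-s)$, so $\tilde x$ serves as the cost vector. In both cases the objective is bounded below, and we must bring $d$ to zero without increasing the objective or the support.

**Basis recovery.** Push both members of an optimal pair. The columns in $\operatorname{supp}(\hat x)$ are then independent. By complementary slackness they lie in $Z=\{j:\hat s_j=0\}$, and the columns in $Z$ have rank $m$. Any basis between $\operatorname{supp}(\hat x)$ and $Z$ is optimal. To find one, list $Z$ with $\operatorname{supp}(\hat x)$ first, and keep each column that increases the rank of its prefix.

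**Parallel primitives.** Ranks, null spaces and solutions of linear systems can be computed in polylogarithmic depth and polynomial work (Borodin et al. 1982, Mulmuley 1987). The same holds for a maximal independent set in a graph (Luby 1986). It also holds for feasible solutions of a packing LP and its covering dual whose values are within a factor of two (Luby and Nisan 1993). Spanning forests, list ranking, and sums or products along trees take polylogarithmic depth and nearly linear work (JáJá 1992).

**Regular matroids.** We follow Oxley (2011). The column matroid of a TU matrix is called *regular*. Its circuits are the minimal supports of nonzero null vectors, and each circuit carries a null vector with entries $\pm1$. Regular matroids are binary, and the class is closed under duality, deletion and contraction. We use two known theorems.

**Fact 1** (Gurjar et al. 2021, Theorem 2.6 of the arXiv version). *If a regular matroid on at most $n$ elements has no circuit of size less than $g$, then it has at most $240n^5$ circuits of size less than $3g/2$.*

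**Fact 2** (Seymour 1980). *Let $N$ be a regular matroid that is not graphic, cographic or isomorphic to $R_{10}$. Then, for some $\tau\in\{0,1,2\}$, its ground set has a partition into $X_1$ and $X_2$ with*
$$|X_1|,|X_2|\ge2^\tau\quad\text{and}\quad \operatorname{rk}(X_1)+\operatorname{rk}(X_2)\le\operatorname{rk}(N)+\tau.$$

Fact 2 is the decomposition into 1-, 2- and 3-sums, stated in terms of ranks. The matroid $R_{10}$ has ten elements and rank five. Fact 2 enters only our analysis, and no decomposition is computed.

## 3. Network Crossover Method

Directions with disjoint supports can be followed independently, but there may be very few of them. Consider the dual of a flow problem on a complete network, with no tight arc. Any two nonconstant changes of the node potentials alter the slack of a common arc. However, if we take one direction per node, each arc is altered by only two of them. This suggests the following definition.

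An *$r$-frame* at $x$ is a list of nonzero vectors $g_1,\dots,g_k\in W(x)$ such that every coordinate belongs to at most $r$ of their supports. We call $k$ its size. All our methods have the following form.

> **Algorithm 1 (Crossover by Frames).** While $d(x)>0$:
> 1. Find a 2-frame at $x$.
> 2. Replace $x$ by the point $x'$ of Lemma 1.

For networks this gives the following result.

**Theorem 1.** *Suppose that every column of $A$ has at most two nonzero entries. Then crossover can be carried out in depth $\log^{O(1)}n$ and work $\tilde O(n+m^2)$. The dual push needs only $\tilde O(n)$ work.*

We first describe Step 2, which applies to every subspace, and then construct the frames.

### 3.1. Simultaneous Push

**Lemma 1.** *Given a 2-frame of size $k$ at $x$, one can compute, in polylogarithmic depth and $\tilde O(n)$ work, a random point $x'\in x+W(x)$ with*
$$x'\ge0,\qquad c^\top x'\le c^\top x,\qquad \mathbb E[d(x)-d(x')]\ge k/16.$$

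The proof finds a maximal choice of step lengths. Its marking rule comes from the independent set algorithms of Luby (1986) and Alon et al. (1986).

*Proof.* Choose the sign of each $g_v$ so that $c^\top g_v\le0$ and $g_v$ has a negative entry. This is possible because the objective is bounded below. Put $a_{jv}=((g_v)_j)^-$ and consider the system

$$\sum_v a_{jv}t_v\le x_j\quad(j\in[n]),\qquad t\ge0. \tag{2}$$

Each row of (2) involves at most two variables, and $k\le2n$.

Firstly, we find a solution of (2) in which every variable occurs in a tight row. We maintain a set $F$ of *fixed* variables whose values satisfy (2) when the others are zero. Each remaining *free* variable has a cap

$$\ell_v=\min_{j:\,a_{jv}>0}\ \frac{x_j-\sum_{u\in F}a_{ju}t_u}{a_{jv}}.$$

Two free variables $u,v$ are in *conflict* if they share a row $j$ with $a_{ju}\ell_u+a_{jv}\ell_v>x_j$. Any conflict-free set of variables can be fixed at their caps without violating (2). Each of them then occurs in a tight row, and that row stays tight. Caps only decrease, so no new conflict ever appears.

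We run one phase for each $\Delta=2^{\lceil\log_2k\rceil},\dots,2,1$. A phase has $O(\log n)$ rounds. In a round, each free variable is marked independently with probability $1/(2\Delta)$. A marked variable is fixed at its cap if it has no marked neighbor in the conflict graph.

Suppose that all degrees are at most $\Delta$ and that $v$ has $h>\Delta/2$ neighbors. For a neighbor $u$, let
$$\beta_u=\min_j\,(x_j-a_{ju}\ell_u)/a_{jv},$$
where $j$ ranges over the rows shared by $u$ and $v$. Let $L$ consist of the $\lceil h/2\rceil$ neighbors with the smallest values $\beta_u$. If some $u\in L$ is fixed, the new cap of $v$ is at most $\beta_u$. Then $v$ has no conflict with a neighbor outside $L$, and its degree is at most $|L|-1\le\Delta/2$.

Some member of $L$ is marked with probability at least $1-e^{-1/8}$. Condition on the first marked member, in a fixed order. It has no marked neighbor with probability at least $1/2$, by a union bound. Thus each round brings the degree of $v$ down to at most $\Delta/2$ with probability at least $1/18$. With high probability, every phase halves the degree bound and no conflict is left at the end. We then fix all remaining variables at their caps. If conflicts remain, we return $x'=x$.

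Secondly, we turn tight rows of (2) into zeros. Draw independent fair bits $\xi_v\in\{0,1\}$ and set
$$x'=x+\sum_v\xi_vt_vg_v.$$
Then $x'\ge0$ by (2), and $c^\top x'\le c^\top x$. Let $j$ be a tight row. With probability at least $1/4$, we have $\xi_u=1$ whenever $(g_u)_j<0$ and $\xi_u=0$ whenever $(g_u)_j>0$. In that case $x'_j=0$. Let $J=\{j:x_j>0=x'_j\}$, and let $k'$ be the number of frame vectors whose support meets $J$. If the first part succeeded, then $\mathbb E k'\ge k/4$.

Lastly, the matrix $((g_v)_j)_{j\in J,\,v\in[k]}$ has $k'$ nonzero columns and at most two nonzeros per row. A row basis must meet every nonzero column, so its rank is at least $k'/2$. The number $d(x)-d(x')$ is the rank of the restriction map from $W(x)$ to $\mathbb R^J$, and is therefore at least $k'/2$. The first part succeeds with probability at least $1/2$, which gives the bound. ∎

**Lemma 2.** *If Step 1 always returns a frame of expected size at least $d(x)/\lambda$, then Algorithm 1 stops after $O(\lambda\log n)$ iterations with high probability.*

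*Proof.* By Lemma 1, the expectation of $d(x)$ after $t$ iterations is at most $n(1-1/(16\lambda))^t$. Apply Markov's inequality. ∎

### 3.2. Tree-based Frames for the Dual Push

Let $A$ be as in Theorem 1. We view its rows as nodes, a column with two nonzeros as an edge, and a column with one nonzero as a loop.

The columns of a tree $T$ are independent. Up to scaling, there is exactly one nonzero vector $z$ on the nodes of $T$ with $z^\top A_j=0$ for all $j\in T$. Its entries are nonzero and are obtained as products along the tree. A vector on these nodes lies in the span of $T$ exactly when it is orthogonal to $z$. After the rows are scaled by $z$, its coefficients are obtained from subtree sums.

Consider the graph on all $m$ nodes formed by the columns with $s_j=0$. For each component $K$, compute the vector $z_K$ of a spanning tree. Retain it if it is orthogonal to every column of $K$. The retained vectors $A^\top z_K$ span $W(s)$, and each column of $A$ meets at most two components. The nonzero ones therefore form a 2-frame of size at least $d(s)$. Their costs are $b^\top z_K$, and all of this takes $\tilde O(n)$ work.

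### 3.3. Cycle-based Frames for the Primal Push

The *cycle rank* of a multigraph is the number of edges outside a spanning forest. The next lemma is a short cycle decomposition in the sense of Chu et al. (2018). Sampling by path counts is familiar from parallel flow algorithms (see Haeupler et al. 2023).

**Lemma 3.** *In a multigraph with $m$ nodes, at most $n$ edges and cycle rank $\mu$, one can find $\Omega(\mu/\log n)$ edge-disjoint cycles with high probability, in polylogarithmic depth and $\tilde O(n+m^2)$ work.*

*Proof.* We first give a procedure whose work is $\tilde O(\mu^2)$ after a nearly linear preprocessing. Remove all pendant trees, output the components that are cycles, and suppress the nodes of degree two. The remaining graph $H$ has minimum degree three. If it has $M$ edges, it has at most $2M/3$ nodes, and its cycle rank lies between $M/3$ and $M$.

A subgraph of $H$ with at least $5M/6$ edges has average degree at least $5/2$. By the Moore bound (Alon et al. 2002), it contains a cycle of length at most $h=O(\log n)$. Hence a maximal family of edge-disjoint cycles of length at most $h$ has at least $M/(6h)$ members.

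We build such a family by treating the lengths $l=1,\dots,h$ in turn and deleting each accepted cycle. When length $l$ is treated, no shorter cycle remains. The $l$-cycles through an edge $e$ thus correspond to shortest paths of length $l-1$ between its ends in $H-e$. One breadth-first search gives their number $q_e\le n^h$ and allows us to sample one uniformly. Doing this for all edges costs $\tilde O(M^2)$ work.

Suppose that $q_e\le Q$ for all $e$, and call $e$ *heavy* if $q_e>Q/2$. In one round, each heavy edge independently, with probability $p=1/(4h^2)$, draws a uniform $l$-cycle through itself. We accept each draw that shares no edge with another draw.

A fixed cycle has $l$ edges. Each lies on at most $Q$ cycles of length $l$, and each of these is drawn at most $2pl/Q$ times in expectation. A given draw therefore collides with probability at most $2pl^2\le1/2$. So every heavy edge is deleted with probability at least $p/2$, and after $O(h^2\log n)$ rounds we can halve $Q$. After $O(h\log n)$ halvings no $l$-cycle remains. This completes the procedure.

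Let the input have $n'$ edges. If $n'<16m$, apply the procedure directly. Otherwise put
$$t=\min\{m,\lfloor n'/(16m)\rfloor\},\qquad \sigma=4\lceil m/t\rceil\le 8m/t.$$
Split the nodes into $t$ groups of size at most $\sigma/4$. For each pair of groups, possibly equal, cut the edges between them into bundles of $\sigma$ edges. At most $t^2\sigma\le n'/2$ edges are left over. Each bundle spans at most $\sigma/2$ nodes, so its cycle rank is at least $\sigma/2$. Applying the procedure to all bundles in parallel yields $\Omega(n'/\log n)$ cycles with work $\tilde O(n'\sigma)=\tilde O(n+m^2)$. ∎

*Proof of Theorem 1.* The dual push follows from Section 3.2 and Lemma 2.

For the primal push, each zero column in $\operatorname{supp}(x)$ gives a unit frame vector. Form the graph of the other columns in $\operatorname{supp}(x)$. A connected subgraph of cycle rank at least two has more columns than rows, so it carries a nonzero null vector. One is computed from a spanning tree and two further columns, as in Section 3.2. The same computation decides whether a component of cycle rank one is dependent. Discard all independent components, and apply Lemma 3 to the rest. Since forests are independent, the nullity of this graph is at most its cycle rank.

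Suppose that a component receives $\nu$ cycles. If $\nu\le1$, take one null vector supported in it. Otherwise, place one mark on a node of each of $2\lfloor\nu/2\rfloor$ cycles. In a rooted spanning tree, select the edges that have an odd number of marks below them. At each node the marks and the selected edges are even in number, and we pair them arbitrarily. This joins the marks in pairs by edge-disjoint paths.

Two cycles and the path joining them form a connected subgraph of cycle rank at least two. We take a null vector from each such subgraph. Every edge lies on at most one cycle and one path. We thus obtain a 2-frame with at least $\nu/3$ vectors in the component, and of total size $\Omega(d(x)/\log n)$. Lemma 2 applies.

For basis recovery, each component of $\operatorname{supp}(\hat x)$ is a tree or has a nonsingular square matrix. Consider a component of $Z$. If it contains a square component, attach all its trees to the square components by a spanning forest. Otherwise, extend its trees to a spanning tree and add a column of the component with $z^\top A_j\ne0$. This takes $\tilde O(n)$ work. ∎

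Arc capacities do not increase $m$ in the primal push. The slack of a capacity constraint is a coordinate that meets the same frame vectors as its arc. We therefore apply the same construction to the arcs that lie strictly between their bounds.

## 4. Totally Unimodular Crossover Method

A general TU matrix has no underlying graph to search. Nevertheless, large 2-frames exist and can be found by sampling and linear algebra.

**Theorem 2.** *Suppose that $A$ is totally unimodular. Then crossover can be carried out in depth $\log^{O(1)}n$ and work $n^{O(1)}$. For rational input, the three tasks are in RNC in the bit model.*

In particular, if $b$ and $c$ are integral, any feasible pair with duality gap less than one yields an optimal basis. Indeed, the two vertices obtained are integral, so their gap is zero.

The proof has two parts. Section 4.1 finds a large $O(\log n)$-frame. Section 4.2 shows that a sparse random subfamily of it is close to a 2-frame.

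### 4.1. Packing Short Circuits

Let $W$ be the null space of a TU matrix with at most $n$ columns, and let $d=\dim W\ge1$. In this subsection and the next, frames are taken at a positive point.

**Lemma 4.** *If there is no circuit of size less than $g$, where $1\le g\le n$, then all circuits of size less than $3g/2$ can be listed with high probability in polylogarithmic depth and polynomial work.*

This kind of enumeration is not new. Khanna et al. (2025) isolated short circuits by sampling, and raised the girth in stages, to find bases of graphic and related matroids. Chandrasekaran et al. (2026) and Streit (2026) treated regular matroids. The Appendix derives Lemma 4 from Fact 1.

**Lemma 5.** *If $d\ge\log_2^3n$, then with high probability one can find an $O(\log n)$-frame of size $\Omega(d/\log n)$, in polylogarithmic depth and polynomial work. Its vectors have entries $0$ and $\pm1$.*

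*Proof.* We delete columns in $O(\log n)$ stages, one for each $i\ge0$ with $(3/2)^i\le n$. At the start of stage $i$, the remaining columns have no circuit of size less than $(3/2)^i$. By Lemma 4, we list the set $\mathcal C_i$ of their circuits of size less than $(3/2)^{i+1}$. We then compute nonnegative weights $\alpha_C$ for $C\in\mathcal C_i$, and $\zeta_j$ for the remaining columns, such that

$$\sum_{C\in\mathcal C_i:\,j\in C}\alpha_C\le1\ \ \text{for all }j,\qquad \sum_{j\in C}\zeta_j\ge1\ \ \text{for all }C\in\mathcal C_i,\qquad \sum_j\zeta_j\le2\nu_i,$$

where $\nu_i=\sum_{C\in\mathcal C_i}\alpha_C$.

Delete each column independently with probability $\min\{1,K\zeta_j\ln n\}$, where $K$ is a large constant. A member of $\mathcal C_i$ survives with probability at most $n^{-K}$. By Fact 1 and the Chernoff bound, with high probability all of $\mathcal C_i$ is destroyed and only $O((\nu_i+1)\log n)$ columns are deleted.

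After the last stage the remaining columns are independent. Deleting a column lowers the nullity by at most one, so at least $d$ columns were deleted. Hence
$$d\le O(\log n)\sum_i\nu_i+O(\log^2n),$$
and $\sum_i\nu_i=\Omega(d/\log n)$.

Now select each listed circuit $C$ independently with probability $\alpha_C$. The expected number of selected circuits is $\sum_i\nu_i=\Omega(\log^2 n)$. The expected number through any one column is at most the number of stages. The Chernoff bound gives both claims. ∎

### 4.2. From Logarithmic Overlap to Overlap Two

Keeping a $1/\mathrm{polylog}(n)$ fraction of a frame does not, by itself, remove the coordinates shared by three vectors. There can be far more coordinates than vectors. We show that all such overlaps are accounted for by nearly linearly many pairs of vectors.

**Proposition 1.** *Let $h=\lceil\log_2(n+1)\rceil$. For every $r$-frame in $W$, there is a set $\mathcal P$ of at most $9dr^2h^3$ pairs of its vectors with the following property. Whenever three vectors of the frame share a coordinate, two of them form a pair in $\mathcal P$.*

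Before proving Proposition 1, we record a consequence of Seymour's theorem.

**Lemma 6.** *The ground set of a regular matroid $N$ of rank $d$ can be partitioned into sets $E_1,\dots,E_t$ such that every restriction $N|E_i$ is graphic and $\sum_i\operatorname{rk}(E_i)\le9d$.*

*Proof.* Put $f(d)=d$ for $d\le2$ and $f(d)=9d-18$ for $d\ge3$. We prove the bound $f(d)$ by induction on the number of elements. Loops and parallel copies can be added to a graphic restriction without changing its rank, so we may assume that $N$ is simple.

If $N$ is graphic, one part suffices. This covers $d\le2$, so let $d\ge3$. A simple cographic matroid has at most $3d$ elements, because its graph has no cut of one or two edges. The matroid $R_{10}$ also has at most $3d$ elements. In these cases we use singletons, and $3d\le f(d)$.

Otherwise, take $\tau$, $X_1$ and $X_2$ from Fact 2, and let $d_i=\operatorname{rk}(X_i)$. A simple binary matroid of rank $\tau$ has at most $2^\tau-1$ elements, so $d_i\ge\tau+1$. We apply induction to $N|X_1$ and $N|X_2$, and use $d_1+d_2\le d+\tau$. Note that $f(a)\le9a-8$ for $a\ge1$, and $f(a)\le9a-16$ for $a\ge2$.

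- If $\tau=2$, then $f(d_1)+f(d_2)=9(d_1+d_2)-36\le9d-18$.
- If $\tau=1$, then $f(d_1)+f(d_2)\le9(d+1)-32\le 9d-18$.
- If $\tau=0$, then one of the $d_i$ is at least two, and $f(d_1)+f(d_2)\le9d-24$. ∎

*Proof of Proposition 1.* Let $N$ be the matroid of the coordinate functionals $w\mapsto w_j$ on $W$. It is the dual of the column matroid, so it is regular and has rank $d$. Let $S_j=\{v:(g_v)_j\ne0\}$, so that $|S_j|\le r$. If $j$ lies in the span of a set $J$ in $N$, then every vector of $W$ that vanishes on $J$ also vanishes at $j$. Hence

$$j\in\operatorname{span}_N(J)\quad\Longrightarrow\quad S_j\subseteq\bigcup_{j'\in J}S_{j'}. \tag{3}$$

Take a part $E_i$ from Lemma 6. If its rank is zero, all its sets $S_j$ are empty. Otherwise, represent it by a graph with at most $2\operatorname{rk}(E_i)$ nodes.

We split this graph by ball growing (Awerbuch 1985). Grow a breadth-first ball until it has no more outgoing edges than inner edges, remove it, and continue with the remaining graph. Each growth step raises the number of inner edges from $e$ to at least $2e+1$. Thus every ball has a spanning tree of depth at most $h$, and at least half of all edges are inner edges of balls.

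For a node $u$, let $U_u$ be the union of the sets $S_j$ along the tree path from $u$ to the center of its ball. Then $|U_u|\le rh$. Add to $\mathcal P$ every pair contained in some $U_u$.

An inner edge $j=uu'$ is spanned by the paths of $u$ and $u'$. By (3), we have $S_j\subseteq U_u\cup U_{u'}$. Among any three members of $S_j$, two lie in the same one of these sets and so form a pair in $\mathcal P$.

Delete the inner edges and repeat. After at most $h$ repetitions every edge has been treated. Summing over the parts gives
$$|\mathcal P|\le\sum_i 2\operatorname{rk}(E_i)\cdot h\cdot\frac{(rh)^2}{2}\le9dr^2h^3.\qquad∎$$

The algorithm does not need to know $\mathcal P$, as the next proof shows.

**Proposition 2.** *One can find a 2-frame in $W$ of expected size $\Omega(d/\log^7n)$, with entries $0$ and $\pm1$, in polylogarithmic depth and polynomial work.*

*Proof.* If $d<\log_2^3n$, a single circuit suffices. Otherwise, condition on the success of Lemma 5, and let $k=\Omega(d/\log n)$ be the size of its frame. Proposition 1 gives $|\mathcal P|\le Dk$ for an explicit $D=O(\log^6n)$.

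Keep each vector independently with probability $p=1/(6D)$. Call three kept vectors a *bad triple* if they share a coordinate. Compute a maximal family of disjoint bad triples, as a maximal independent set in their intersection graph, and discard all vectors in this family. By maximality, what remains is a 2-frame.

Each triple in the family contains a pair of $\mathcal P$ whose two members were kept. These pairs are distinct, because the triples are disjoint. The expected number of discarded vectors is therefore at most $3p^2Dk=pk/2$. In expectation at least $pk/2=\Omega(d/\log^7n)$ vectors remain. ∎

### 4.3. The Crossover Method

*Proof of Theorem 2.* For the primal push, $W(x)$ is the null space of the columns in $\operatorname{supp}(x)$, which form a TU matrix.

For the dual push, choose a basis $B$ of $A$ and write $A_B^{-1}A=[\,I\ \ R\,]$ after reordering the columns. Then $R$ is TU and
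$$\operatorname{Im}(A^\top)=\operatorname{Null}([\,-R^\top\ \ I\,]).$$
So $W(s)$ is also the null space of a TU matrix.

In both cases we run Algorithm 1 with the frames of Proposition 2. By Lemma 2 it stops after $O(\log^8n)$ iterations, each of polylogarithmic depth and polynomial work. Basis recovery follows as in Section 2.

It remains to bound the sizes of the numbers. The frames depend only on $A$, the current support and the random bits, and their entries are $0$ and $\pm1$. Lemma 1 thus updates the point by additions, subtractions and comparisons alone. A common denominator of the input remains a common denominator of all iterates. Moreover, $t_v\le\|x\|_\infty$, so $\|x'\|_\infty\le3\|x\|_\infty$. All numbers therefore have polynomial length, and the method is an RNC algorithm. ∎

A small change gives an unbiased vertex. In Lemma 1, take $a_{jv}=|(g_v)_j|$ and let the $\xi_v$ be independent uniform signs. The dimension bound is unchanged, and now $\mathbb Ex'=x$. If the feasible set is bounded, the iterates form a bounded martingale. The final vertex then satisfies $\mathbb E\hat x=x$ exactly, so every linear objective is preserved in expectation.

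### 4.4. Extension to LPs with Side Constraints

Many models consist of a network or TU core together with a few arbitrary rows and columns. Each such row or column changes the matrix by rank at most one.

**Theorem 3.** *Suppose that we are given $A=A_0+L$, where $\operatorname{rank}(L)\le q$ and $A_0$ either is TU or has at most two nonzeros per column. Then crossover can be carried out in depth $(q+1)\log^{O(1)}n$ and work $n^{O(1)}$.*

*Proof.* Let $W$ be the subspace of the primal or dual push, and let $W_0$ be the corresponding subspace for $A_0$. Their intersection has codimension at most $q$ in each of them. Hence $W(x)\cap W_0(x)$ has codimension at most $q$ in both $W(x)$ and $W_0(x)$.

Our frame constructions use only the support of $x$, and they do not need $A_0$ to have full row rank. They give a 2-frame in $W_0(x)$ whose size $k$ satisfies $\mathbb Ek\ge(d(x)-q)/\lambda$, with $\lambda=\log^{O(1)}n$. By the rank argument in Lemma 1, it contains at least $k/2$ linearly independent vectors.

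Split these into groups of $q+1$. The span of each full group contains a nonzero vector of $W(x)$, and we choose one. Every coordinate meets at most two groups, so the chosen vectors form a 2-frame. If there is no full group, take any one nonzero vector of $W(x)$.

The resulting frame has size at least $\max\{1,k/(4q+4)\}$. Whether $d(x)\ge2q$ or $d(x)<2q$, its expected size is $\Omega\big(d(x)/((q+1)\lambda)\big)$. Lemma 2 completes the proof. ∎

## Appendix. Proof of Lemma 4

Put $I=\lceil\log_{3/2}(4n)\rceil+1$ and $\theta=1/(480n^5I)$. We first prove the following claim.

*Let a regular matroid on at most $n$ elements have no circuit of size less than $\gamma$, where $\gamma\ge1/4$. Keep each element independently with probability at most $\theta^{3/\gamma}$. Then the kept set is independent with probability at least $1/2$.*

Sample in stages $i=0,\dots,I-1$. In stage $i$, keep each surviving element with probability $\theta^{1/\gamma_i}$, where $\gamma_i=(3/2)^i\gamma$. Suppose that no circuit of size less than $\gamma_i$ remains before stage $i$. By Fact 1, at most $240n^5$ remaining circuits have size less than $\gamma_{i+1}$. Each survives the stage with probability at most $\theta$, so all are destroyed except with probability $1/(2I)$. Since $\gamma_I>n$, the final set is independent with probability at least $1/2$. An element survives all stages with probability at least $\theta^{3/\gamma}$, and keeping fewer elements preserves independence. This proves the claim.

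Let $M$ be the column matroid, and fix a circuit $C$ with $|C|<3g/2$. Every circuit of the contraction $M/C$ has the form $C'\setminus C$ for a circuit $C'\ne C$ of $M$. Since $M$ is binary, the symmetric difference $C\triangle C'$ contains a circuit. Hence
$$2g\le|C'|+|C\triangle C'|=|C|+2|C'\setminus C|,$$
and $M/C$ has no circuit of size less than $g/4$.

Choose a probability $\pi\in[\theta^{24/g},\theta^{12/g}]$ with $O(\log n)$ binary digits. Let $S$ contain each column independently with probability $\pi$. Then $C\subseteq S$ with probability at least $\theta^{36}$. Independently of this event, the claim shows that $S\setminus C$ is independent in $M/C$ with probability at least $1/2$.

When both events occur, the columns in $S$ have a one-dimensional null space, and its support is $C$. We draw $O(\theta^{-36}\log n)$ such sets in parallel, and record the support whenever the null space is one-dimensional and the support has size less than $3g/2$. By Fact 1 and a union bound, every circuit of that size is recorded with high probability. ∎
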